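\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\block}{\mathrm{block}}
\newcommand{\mixer}{\mathrm{mixer}}
\newcommand{\sampler}{\mathrm{sampler}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\app}{\mathbin{\|}}

\title{Flash Inference from a One-Step Recurrence:\\
A Short Proof of Near Linear Time Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

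\begin{abstract}
Long convolution sequence models (LCSMs) train in quasilinear time, yet
generating from them directly takes quadratic time. The Flash Inference
theorem of Oncescu, Purandare, Idreos and Kakade makes generation quasilinear
too, through a reduction that applies to any mixer built from an associative
aggregation of query-independent contributions. Existing arguments either
verify a tiling of all input-output pairs or recurse over a tree of intervals.
We prove the full theorem from a one-step recurrence instead: every iteration
extends the partial aggregates of a single earlier iteration, and nothing is
overwritten. The only combinatorial fact needed for correctness is that
subtracting $U$ from an odd multiple of $U$ leaves an even multiple. The proof
covers non-commutative aggregation, the exact numbers of calls, and parallelism
across layers.
\end{abstract}

\section{Introduction}

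The cost of attention on long contexts has drawn interest to architectures
that mix positions by convolution, such as Hyena \citep{poli2023}. In training,
a convolution of length $L$ takes $O(L\log L)$ operations by FFT. In
generation, each input depends on the previous output, and evaluating the sums
one at a time takes $\Theta(L^2)$. \citet{oncescu2025} reduce this to
$O(L\log^2L)$. Their main result (Theorem~2 there) extends the method to a
general class of mixers.

Their algorithm keeps an accumulator for each future position and repeatedly
merges square tiles of contributions into these accumulators. Its correctness
is argued from a property of the whole tiling, for which the authors refer to a
figure: no contribution is missed, none is repeated, and all arrive in order.

In this work, we prove the theorem without establishing that property. We make
the same tile computations, but let each iteration write a fresh row of partial
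aggregates, obtained by extending one earlier row. Associativity makes each
extension correct. All that remains is to check that the earlier row is long
enough.

This note contributes:
\begin{itemize}
\item A complete proof of the Flash Inference theorem that uses no lemma, no
covering argument and no recursion tree (Section~\ref{sec:main}).
\item A single inequality that also justifies the lazy, eager and epoch-based
schedules, as well as lengths that are not powers of $2$
(Appendix~\ref{app:adapt}).
\end{itemize}
The theorem, the choice of tiles and the complexity bounds are from earlier
work. Our contribution is the argument.

\section{Setting and Related Work}

\subsection{Notations and Definitions}

We use the setting of \citet{oncescu2025}. A model has $M$ layers and embedding
dimension $D$. Layer $\ell$ consists of a causal map
$\mixer^\ell:\R^{L\times D}\to\R^{L\times D}$ and a position-wise map
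$\block^\ell:\R^D\to\R^D$. Given the first token $a^0_1$, the activations and
the later tokens are defined by
\begin{align}
\label{eq:model}
a^\ell_i=\block^\ell\bigl(\mixer^\ell(a^{\ell-1})_i\bigr),
\qquad a^0_{i+1}=\sampler(a^M_i).
\end{align}
We fix the sampler's random choices, if any. \emph{Generating $L$ tokens} means
computing $a^\ell_i$ for all $0\le\ell\le M$ and $1\le i\le L$. We write
$y_{[l,r]}$ for $(y_l,\ldots,y_r)$. Except in Appendix~\ref{app:adapt}, $L=2^P$.

\subsection{Long Convolution Sequence Models (LCSMs)}

In an LCSM, each layer has a fixed filter $\rho_0,\ldots,\rho_{L-1}\in\R^D$,
and $\mixer(y)_j=\sum_{k=1}^j y_k\odot\rho_{j-k}$, where $\odot$ is the
coordinate-wise product.

\subsection{Previous Work on Efficient Inference}
\label{sec:previous}

Dyadic blocking for online products goes back at least to \citet{fischer1974}.
It was used for Volterra equations by \citet{hairer1985} and for power series
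by \citet{hoeven1997,hoeven2003}. For LCSMs, \citet{agarwal2024} and
\citet{oncescu2025} independently arrived at the same loop. We know of two ways
to justify it.
\begin{itemize}
\item \textbf{By tiling.} This is the argument of \citet{oncescu2025}. To write
it out, one identifies the iterations that update accumulator $j$. They are the
positive numbers obtained from $j-1$ by clearing low-order binary digits. One
checks that each of these updates $j$, that no other iteration does, and that
their input ranges partition $[1,j-1]$ in order. See also the analysis of the
convolutional case by \citet{agarwal2024}.
\item \textbf{By divide and conquer.} One generates the left half of an
interval, passes its contribution to the right half, and generates the right
half. This classical recursion, known to competitive programmers as CDQ divide
and conquer, is how \citet{agarwal2024} motivate their algorithm. It is the
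simplest earlier argument we know. For the general theorem, one strengthens the
claim to subintervals that inherit aggregates from their left, proves that claim
by induction over the tree, and matches the internal nodes of the tree with
token-generation iterations.
\end{itemize}

The index step in our recurrence, which removes from $i$ the largest power of
$2$ dividing it, is that of the binary indexed tree
\citep{ryabko1992,fenwick1994}. The same step underlies the logarithmic method
\citep{bentley1980} and parallel prefix computation
\citep{brent1982,blelloch1990}, and it appears in the sequence models of
\citet{guo2025} and \citet{yau2025}. A prefix computation aggregates one
sequence. Here every output position has its own sequence of contributions, so
we must also choose the output positions for which a given prefix is kept.

\section{Fast LCSM Inference}
\label{sec:lcsm}

We first show the idea on one channel of one layer. The task is to output
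$z_i=\sum_{k=1}^i y_k\rho_{i-k}$ before $y_{i+1}$ is revealed. Let
$S(i,j)=\sum_{k=1}^i y_k\rho_{j-k}$ be the part of $z_j$ due to the first $i$
inputs. Then $S(0,j)=0$ and $z_i=S(i-1,i)+y_i\rho_0$. Moreover, for any
$1\le U\le i<j$,
\begin{align}
\label{eq:rec}
S(i,j)=S(i-U,j)+\sum_{k=i-U+1}^{i}y_k\rho_{j-k}.
\end{align}
Taking $U=1$ fills in the whole table $S$, at quadratic cost. Longer steps let
us fill in only a small part of it.

\begin{definition*}
For $1\le i<L$, let $U_i$ be the largest power of $2$ dividing $i$, and let
$U_0=L$. \emph{Row $i$} of a table consists of its entries $(i,j)$ with
$i<j\le i+U_i$.
\end{definition*}

At iteration $i$ we compute row $i$ from row $i-U$, using
Equation~\ref{eq:rec} with $U=U_i$. This is possible because $i-U$ is a multiple
of $2U$: its row starts $U$ positions earlier and is at least twice as long.
Table~\ref{tab:rows} gives an example.

\begin{table}[ht]
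\centering
\begin{tabular}{lcccccccc}
\toprule
row $i$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
positions $j$ & 1--8 & 2 & 3--4 & 4 & 5--8 & 6 & 7--8 & 8\\
computed from row & & 0 & 0 & 2 & 0 & 4 & 4 & 6\\
\bottomrule
\end{tabular}
\caption{The rows for $L=8$.}
\label{tab:rows}
\end{table}

Each row costs one polynomial multiplication, which gives the known bound for
LCSMs. The next two statements are proved in Appendix~\ref{app:proofs}. The main
theorem does not depend on them.

\begin{lemma}
\label{lem:fft}
Let $1\le i<L$ and $U=U_i$. Given $y_{[i-U+1,i]}$, the sums
$\sum_{k=i-U+1}^i y_k\rho_{j-k}$ for $i<j\le i+U$ can be computed together in
$O(U\log(2U))$ FLOPs.
\end{lemma}

\begin{proposition}
\label{prop:lcsm}
An LCSM can generate $L=2^P\ge2$ tokens with $O(MDL\log^2L)$ FLOPs in its mixers
and $LM$ calls to its blocks.
\end{proposition}

\section{The Flash Inference Framework}

Equation~\ref{eq:rec} only splits an ordered sum into two consecutive parts, so
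it carries over to any associative operation.

\subsection{Architectural Properties}

The hypotheses of \citet{oncescu2025} on each mixer are as follows.
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item\label{p1} \textbf{Contribution-based.} There are a set of states $\gX$,
contributions $\cont(y,i,j)\in\gX$, an associative map $\agg:\gX^*\to\gX$ and a
map $\rd:\gX\to\R^D$ with
\[
\mixer(y)_j=\rd\bigl(\agg(\cont(y,1,j),\ldots,\cont(y,j,j))\bigr).
\]
\item\label{p2} \textbf{Query-independent.} The state $\cont(y,i,j)$ depends on
$y$ only through $y_{[1,i]}$.
\end{enumerate}
As usual, the aggregate of a single state is that state. Associativity then lets
us write $\agg(x_1,\ldots,x_n)$ as a product $x_1\cdots x_n$, whose factors need
not commute. No neutral element is assumed, and empty products are simply
omitted from formulas. All these objects, and $\gA$ and $\gT$ below, may vary
with the layer.

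\subsection{Setting and Definitions}

We are given a black-box algorithm $\gA$. For $l\le r<l'\le r'$, it returns the
states
\[
\gA(y,[l,r],[l',r'])_j=\agg\bigl(\cont(y,l,j),\ldots,\cont(y,r,j)\bigr),
\qquad l'\le j\le r',
\]
using at most $\gT(r-l+1,r'-l'+1)$ FLOPs. A call has \emph{length} $U$ if both
ranges have $U$ elements. Entries of $y$ that are still unknown when $\gA$ or
$\cont$ is called are passed as zeros.

The counterpart of $S(i,j)$ in layer $\ell$ is a list of states $b^\ell_{i,j}$,
which stands for its product. Leaving the product unevaluated lets us call
$\agg$ just once per position. We write $b\app x$ for the list $b$ followed by
the state $x$. It is stored as $x$ together with a pointer to $b$, so forming it
takes no FLOPs and leaves $b$ unchanged.

\subsection{Main Result}
\label{sec:main}

\begin{theorem}[\citealp{oncescu2025}]
\label{thm:main}
Suppose every mixer satisfies \ref{p1} and \ref{p2}. Then $L=2^P$ tokens can be
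generated with, in each layer, $L-1$ calls to $\gA$ and $L$ calls to each of
$\cont$, $\agg$, $\rd$ and $\block$. For $0\le q<P$, exactly $2^{P-1-q}$ of the
calls to $\gA$ have length $2^q$, so the calls to $\gA$ cost at most
\[
\sum_{q=0}^{P-1}2^{P-1-q}\,\gT(2^q,2^q)
\]
FLOPs per layer. Within each token-generation iteration, the calls to $\gA$ of
all layers can run in parallel.
\end{theorem}

\begin{algorithm}[ht]
\caption{Flash Inference as a recurrence}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\gA$, $\cont$, $\agg$, $\rd$ and $\block$ for each layer, $\sampler$,
and $a^0_1$
\STATE $b^\ell_{0,j}\gets$ the empty list, for all $\ell$ and $1\le j\le L$
\FOR{$i\gets1$ \textbf{to} $L$}
  \FOR{$\ell\gets1$ \textbf{to} $M$}
    \STATE $a^\ell_i\gets\block^\ell\bigl(\rd\bigl(\agg\bigl(
      b^\ell_{i-1,i}\app\cont(a^{\ell-1},i,i)\bigr)\bigr)\bigr)$
      \label{line:out}
  \ENDFOR
  \STATE \textbf{if} $i=L$ \textbf{then} stop \textbf{else} $U\gets U_i$
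  \FORALL{layers $\ell$, in parallel,}
    \STATE $t^\ell\gets\gA(a^{\ell-1},[i-U+1,i],[i+1,i+U])$ \label{line:call}
    \STATE $b^\ell_{i,j}\gets b^\ell_{i-U,j}\app t^\ell_j$ for $i<j\le i+U$
      \label{line:row}
  \ENDFOR
  \STATE $a^0_{i+1}\gets\sampler(a^M_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:main}.

\emph{Every list it reads has been written.} Line~\ref{line:out} reads the first
entry of row $i-1$. In line~\ref{line:row}, $i$ is an odd multiple of $U$, so
$i-U$ is an even multiple and $U_{i-U}\ge2U$ (when $i=U$, this says $L\ge2U$).
Hence row $i-U$ reaches position $i+U$. In particular, no row goes further than
row $0$, which ends at $L$.

\emph{Every value it writes is correct.} In layer $\ell$, put
$c_{k,j}=\cont(a^{\ell-1},k,j)$. We show by induction along the run that the
activations are those of Equation~\ref{eq:model} and that $b^\ell_{i,j}$ has
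product $c_{1,j}\cdots c_{i,j}$. When lines~\ref{line:out} and~\ref{line:call}
are reached, $a^{\ell-1}_{[1,i]}$ is known, which by \ref{p2} is all that
$\cont$ and $\gA$ need. The list formed in line~\ref{line:row} therefore has
product
\[
(c_{1,j}\cdots c_{i-U,j})\,(c_{i-U+1,j}\cdots c_{i,j})=c_{1,j}\cdots c_{i,j}.
\]
The list formed in line~\ref{line:out} has product
$(c_{1,i}\cdots c_{i-1,i})\,c_{i,i}$, so $a^\ell_i$ is correct by \ref{p1}.

\emph{The calls are as stated.} In each layer, line~\ref{line:out} runs $L$
times and line~\ref{line:call} runs $L-1$ times. A call has length $2^q$ exactly
when $i$ is one of the $2^{P-1-q}$ odd multiples of $2^q$ below $L$. The $M$
calls of an iteration read only activations already computed and have separate
outputs, so they can run in parallel.
\end{proof}

Compared with the tiling argument, this proof never determines which iterations
contribute to a given position, or in what order. Compared with divide and
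conquer, it needs no auxiliary problem on subintervals and no passage from a
tree to iterations. Row $i$ holds the data that the recursion would pass to the
right half starting at $i+1$, and indexing it by time replaces the tree with the
inequality $U_{i-U}\ge2U$. The one induction left follows the order in which
Equation~\ref{eq:model} defines the activations.

\subsection{Work and Memory Considerations}
\label{sec:memory}

The lists conceal no extra work. In each layer, $\gA$ returns
$\sum_{i=1}^{L-1}U_i=PL/2$ states. A state returned for position $j$ is passed
to $\agg$ only at iteration $j$, and at most once. The $L$ calls to $\agg$ thus
have at most $L+PL/2$ arguments in total. This matches the original algorithm,
which performs $PL/2$ binary aggregations to merge its tiles, besides one for
each position.

Nor do the lists hold more states than the original $L$ accumulators. For
$i\ge1$, row $i$ can be discarded after iteration $i+U_i$, while the next row of
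the same length is written at iteration $i+2U_i$. One buffer for each length
suffices, for a total of $1+2+\cdots+L/2=L-1$ states per layer.

\section{Conclusion and Further Work}

The Flash Inference theorem follows from splitting a product in two and checking
that one earlier row is long enough. It would be interesting to find an equally
short recurrence for filters that are themselves revealed during generation.
Such filters need not satisfy \ref{p2}, and \citet{oncescu2025} treat them
separately from their theorem, using the tiling of \citet{hoeven1997}.

\begin{thebibliography}{15}

\bibitem[Agarwal et~al.(2024)]{agarwal2024}
N.~Agarwal, X.~Chen, E.~Dogariu, D.~Shah, H.~Strauss, V.~Feinberg, D.~Suo,
P.~Bartlett, and E.~Hazan.
FutureFill: Fast generation from convolutional sequence models.
arXiv:2410.03766, 2024.

\bibitem[Bentley and Saxe(1980)]{bentley1980}
J.~L. Bentley and J.~B. Saxe.
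Decomposable searching problems I: Static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem[Blelloch(1990)]{blelloch1990}
G.~E. Blelloch.
Prefix sums and their applications.
Technical Report CMU-CS-90-190, Carnegie Mellon University, 1990.

\bibitem[Brent and Kung(1982)]{brent1982}
R.~P. Brent and H.~T. Kung.
A regular layout for parallel adders.
\emph{IEEE Transactions on Computers}, C-31(3):260--264, 1982.

\bibitem[Cooley and Tukey(1965)]{cooley1965}
J.~W. Cooley and J.~W. Tukey.
An algorithm for the machine calculation of complex Fourier series.
\emph{Mathematics of Computation}, 19:297--301, 1965.

\bibitem[Fenwick(1994)]{fenwick1994}
P.~M. Fenwick.
A new data structure for cumulative frequency tables.
\emph{Software: Practice and Experience}, 24(3):327--336, 1994.

\bibitem[Fischer and Stockmeyer(1974)]{fischer1974}
M.~J. Fischer and L.~J. Stockmeyer.
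Fast on-line integer multiplication.
\emph{Journal of Computer and System Sciences}, 9(3):317--331, 1974.

\bibitem[Guo et~al.(2025)]{guo2025}
H.~Guo, S.~Yang, T.~Goel, E.~P. Xing, T.~Dao, and Y.~Kim.
Log-linear attention.
arXiv:2506.04761, 2025.

\bibitem[Hairer et~al.(1985)]{hairer1985}
E.~Hairer, C.~Lubich, and M.~Schlichte.
Fast numerical solution of nonlinear Volterra convolution equations.
\emph{SIAM Journal on Scientific and Statistical Computing}, 6(3):532--541,
1985.

\bibitem[Oncescu et~al.(2025)]{oncescu2025}
C.-A. Oncescu, S.~Purandare, S.~Idreos, and S.~Kakade.
Flash Inference: Near linear time inference for long convolution sequence models
and beyond.
In \emph{ICLR}, 2025. arXiv:2410.12982.

\bibitem[Poli et~al.(2023)]{poli2023}
M.~Poli, S.~Massaroli, E.~Nguyen, D.~Y. Fu, T.~Dao, S.~Baccus, Y.~Bengio,
S.~Ermon, and C.~R\'e.
Hyena hierarchy: Towards larger convolutional language models.
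arXiv:2302.10866, 2023.

\bibitem[Ryabko(1992)]{ryabko1992}
B.~Ya. Ryabko.
A fast on-line adaptive code.
\emph{IEEE Transactions on Information Theory}, 38(4):1400--1404, 1992.

\bibitem[van~der Hoeven(1997)]{hoeven1997}
J.~van~der Hoeven.
Lazy multiplication of formal power series.
In \emph{ISSAC}, pages 17--20, 1997.

\bibitem[van~der Hoeven(2003)]{hoeven2003}
J.~van~der Hoeven.
Relaxed multiplication using the middle product.
In \emph{ISSAC}, pages 143--147, 2003.

\bibitem[Yau et~al.(2025)]{yau2025}
M.~Yau, S.~Gupta, V.~Engelmayer, K.~Irie, J.~Andreas, and S.~Jegelka.
Sequential-parallel duality in prefix-scannable models.
arXiv:2506.10918, 2025.

\end{thebibliography}

\appendix

\section{The In-Place Algorithm}

Theorem~\ref{thm:main} asks only for some generation procedure, but one further
observation shows that the original one is correct as well. It keeps a single
accumulator $b_j$ for each position and layer, initially a neutral element.
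Iteration $i$ completes $b_i$ with the diagonal contribution and sets
$b_j\gets\agg(b_j,t_j)$ for $i<j\le i+U$, where $U=U_i$. This is
Algorithm~\ref{alg:main} with products evaluated immediately and the row index
erased.

Erasing the index is harmless provided that no entry is overwritten before it is
read. Line~\ref{line:out} reads the most recent row. Line~\ref{line:row} reads
entries of row $i-U$ at positions beyond $i$. An intermediate iteration $k$,
with $i-U<k<i$, is not a multiple of $U$, so $U_k<U$. Then $k$ and $i$ are both
multiples of $U_k$, which gives $k+U_k\le i$. Iteration $k$ therefore writes
nothing beyond position $i$.

\section{Framework Adaptations}
\label{app:adapt}

Let $L$ be arbitrary. Suppose iteration $i<L$ calls $\gA$ on the ranges
$[i-u_i+1,i]$ and $[i+1,i+v_i]$, where $1\le u_i\le i$ and $v_i\ge1$, and
extends row $i-u_i$ to a new row of length $v_i$. Put $v_0=L$. The correctness
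proof of Section~\ref{sec:main} applies whenever the earlier row is long enough,
that is, whenever
\[
v_{i-u_i}\ge u_i+v_i\qquad\text{for all }1\le i<L.
\]
This covers the following choices of $(u_i,v_i)$.
\begin{itemize}
\item The lazy schedule $(i,1)$, since $v_0=L\ge i+1$.
\item The eager schedule $(1,L-i)$, with equality.
\item The schedule $(U_i,\min(U_i,L-i))$, which is Flash Inference without
padding to a power of $2$. Here $v_{i-u_i}\ge\min(2U_i,L-i+U_i)=u_i+v_i$.
\item The schedule of Epoched-FutureFill \citep{agarwal2024} with epoch length
$K$. When $K$ divides $i$, take $(i,\min(K,L-i))$, for which $u_i+v_i\le L=v_0$.
Otherwise take $(i\bmod K,1)$, for which
$v_{i-u_i}\ge\min(K,L-i+u_i)\ge u_i+1$.
\end{itemize}

\section{Proofs}
\label{app:proofs}

We use one standard fact: by FFT \citep{cooley1965}, two real polynomials of
degree less than $n$ can be multiplied in $O(n\log n)$ FLOPs, for $n\ge2$.

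\begin{proof}[Proof of Lemma~\ref{lem:fft}]
For $1\le h\le U$, the sum at position $j=i+h$ equals
$\sum_{s=0}^{U-1}y_{i-U+1+s}\,\rho_{U-1+h-s}$. This is the coefficient of
$X^{U-1+h}$ in
\[
\Bigl(\sum_{s=0}^{U-1}y_{i-U+1+s}X^s\Bigr)
\Bigl(\sum_{m=0}^{2U-1}\rho_mX^m\Bigr),
\]
a product of two polynomials of degree less than $2U\le L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lcsm}]
Take $\gX=\R^D$ and $\cont(y,i,j)=y_i\odot\rho_{j-i}$, with $\agg$ the sum and
$\rd$ the identity. Then \ref{p1} and \ref{p2} hold. Applying
Lemma~\ref{lem:fft} to each channel implements a call of length $2^q$ in
$O(D2^q(q+1))$ FLOPs. By Theorem~\ref{thm:main}, the calls to $\gA$ in one layer
cost
\[
\sum_{q=0}^{P-1}2^{P-1-q}\cdot O\bigl(D2^q(q+1)\bigr)=O(DLP^2).
\]
The calls to $\cont$ cost $O(DL)$, and those to $\agg$ cost $O(DLP)$ by
Section~\ref{sec:memory}. Each layer also makes $L$ calls to its block. Summing
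over the $M$ layers gives the claim.
\end{proof}

\end{document}
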